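# A SHORT CONVERGENCE PROOF FOR YAMAZOE'S RANDOM OBSERVATION PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Suppose that an observation taken at a level $x$ has distribution $F_x$ with unknown mean $M(x)$, and that a root $x_0$ of $M(x)=a$ is wanted. The classical method, due to Robbins and Monro [5], corrects the level after each observation $y_n$ by

$$x_{n+1}=x_n+a_n(a-y_n). \tag{1}$$

Conditions for its convergence with probability one were given by Blum [1]. Yamazoe [6] replaced (1) by a random choice. The next level is drawn from a density on $[0,1)$ which favours dyadic intervals whose sample means are near $a$. He proved that this distribution converges to the point mass at $x_0$ with probability one under the following assumptions. The variances are bounded; $M(x)-a$ has the sign of $x-x_0$, is bounded away from zero outside each neighbourhood of $x_0$, and is $O(|x-x_0|)$ at $x_0$; and the two tuning sequences of the procedure obey certain growth conditions.

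His proof, the only one known to us, has four steps. It bounds the sampling errors uniformly, and then bounds the unnormalized density away from $x_0$. Next, from that bound and the conditional Borel–Cantelli lemma, it shows that the dyadic intervals are refined indefinitely on at least one side of $x_0$. Finally it deduces, for whichever side this is, that the normalizing integral diverges.

In this note we show that the third step, and with it the distinction between the two sides, can be dropped. We compare the probability of sampling far from $x_0$ with the probability of sampling one interval, the largest dyadic interval containing $x_0$ that still lacks its quota of observations. If this interval keeps shrinking, the ratio of the two probabilities tends to zero. If it stops shrinking, its own probability tends to zero. Either alternative proves the theorem, so there is no need to decide between them. The only probabilistic work left is to bound two expectations (Lemma 1).

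The same proof gives Yamazoe's theorem for finitely many roots, for which the details are omitted in [6], and it needs the bound $O(|x-x_0|)$ at only one of the roots. It also allows his summability condition to be weakened (Remark 2).

The two estimates in our Lemma 2 are in substance those of Lemma 2 and formula (25) of [6]. They become shorter because we attach weights to intervals rather than to points and times. Selecting martingale differences by indicators is a standard device, used for cells of a tree in Bubeck, Munos, Stoltz and Szepesvári [2], for example. Assertion (10) below is an elementary case of Lévy's conditional Borel–Cantelli lemma; see Freedman [4] and Chen [3]. No result of these papers is assumed.

## 2. Notations and formulation

Let $F_x$, $0\le x<1$, be distributions on the real line, depending measurably on $x$, with finite means $M(x)$. Fix a real number $a$, a constant $b>0$, a positive function $h$ on the positive integers, and integers $1=k(0)<k(1)<\cdots$. The successive levels are denoted by $X_j$ and the observations by $Y_j$.

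The letters $I$ and $J$ stand for dyadic intervals $[(i-1)2^{-m},\,i2^{-m})\subset[0,1)$, $m\ge0$. An interval $I$ of length $2^{-m}$ has the *quota* $k_I=k(m)$. Let $\tau_I$ be the index of the $k_I$th level that falls in $I$, with $\tau_I=\infty$ if there is none. We call $I$ *full* at time $n$ if $\tau_I\le n$. Let $\xi_j(I)$ be the indicator of the event $\{X_j\in I,\ j\le\tau_I\}$. It is a function of $X_1,\dots,X_j$, and

$$\sum_{j=1}^\infty \xi_j(I)\le k_I,\qquad\text{with equality if }\tau_I<\infty. \tag{2}$$

On becoming full, $I$ receives a weight which never changes afterwards:

$$w_I=h(k_I)\exp\{-k_I|\bar Y_I-a|^b\},\qquad \bar Y_I=\frac1{k_I}\sum_j\xi_j(I)Y_j. \tag{3}$$

Let $B_n(x)$ be the shortest interval containing $x$ that is full at time $n$. It exists because $k(0)=1$ and $k(m)\to\infty$. For Borel sets $S\subset[0,1)$ put

$$\alpha_n(x)=w_{B_n(x)},\qquad P_n(S)=\int_S\alpha_n(x)\,dx\Big/\int_0^1\alpha_n(x)\,dx. \tag{4}$$

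The first level $X_1$ is arbitrary. The process then evolves according to

$$P(X_{n+1}\in S\mid X_1,Y_1,\dots,X_n,Y_n)=P_n(S), \tag{5}$$

$$P(Y_n\in\cdot\mid X_1,Y_1,\dots,X_{n-1},Y_{n-1},X_n)=F_{X_n}. \tag{6}$$

This is the process of [6], where the density of $P_n$ is called $\beta_n$. Finally, for every $I$, whether or not it ever becomes full, we write

$$\bar Z_I=\frac1{k_I}\sum_j\xi_j(I)Z_j,\qquad Z_j=Y_j-M(X_j).$$

## 3. Lemmas

**LEMMA 1.** *Assume that*

$$b>2\quad\text{and}\quad\sum_{m=0}^\infty 2^m k(m)^{(2-b)/b}<\infty, \tag{7}$$

$$\text{every }F_x\text{ has variance at most }V<\infty. \tag{8}$$

*Then, with probability one,*

$$\sum_I k_I^{2/b}\,\bar Z_I^{\,2}<\infty, \tag{9}$$

$$\sum_{1\le n<\tau_I}P_n(I)<\infty\qquad\text{for every }I. \tag{10}$$

PROOF. By (6) and (8), the variables $\xi_j(I)Z_j$, $j\ge1$, are orthogonal, with second moments at most $V\,E\xi_j(I)$. Fatou's lemma and (2) give

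$$E\bar Z_I^{\,2}\le Vk_I^{-2}\sum_jE\xi_j(I)\le V/k_I.$$

There are $2^m$ intervals with quota $k(m)$, so the series (9) has finite expectation by (7).

The event $\{n<\tau_I\}$ is determined by $X_1,\dots,X_n$. Hence (5) and (2) give

$$E\sum_{1\le n<\tau_I}P_n(I)=\sum_{n\ge1}E\xi_{n+1}(I)\le k_I.$$

As there are only countably many $I$, (10) follows. ∎

From here on we argue with a single sample path. Let $R\subset[0,1)$ be a finite set and $x_0$ a point of $R$. Write $D_\varepsilon$ for the set of points of $[0,1)$ at distance at least $\varepsilon$ from $R$, and $I_m$ for the dyadic interval of length $2^{-m}$ containing $x_0$.

**LEMMA 2.** *Assume that*

$$\sup_{k\ge1}h(k)e^{-\gamma k}<\infty\qquad\text{for every }\gamma>0, \tag{11}$$

$$\sup_{m\ge0}k(m)2^{-bm}<\infty, \tag{12}$$

$$\begin{gathered}\text{for every }\varepsilon>0\text{ there is }\delta>0\text{ such that, on each interval contained in }D_\varepsilon,\\ \text{either }M-a\ge\delta\text{ throughout or }M-a\le-\delta\text{ throughout,}\end{gathered} \tag{13}$$

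$$|M(x)-a|\le A|x-x_0|\quad\text{in a neighbourhood of }x_0,\text{ for some constant }A. \tag{14}$$

*Then for every path satisfying* (9) *and every $\varepsilon>0$ there are constants $K,c>0$ such that*

$$\alpha_n(x)\le K\qquad\text{for all }n\text{ and all }x\in D_\varepsilon, \tag{15}$$

$$w_{I_m}\ge c\,h(k(m))\qquad\text{whenever }\tau_{I_m}<\infty. \tag{16}$$

PROOF. We consider only intervals with $\tau_I<\infty$. For these, by (2),

$$\bar Y_I-a=(\text{an average of values of }M-a\text{ on }I)+\bar Z_I. \tag{17}$$

Take the $\delta$ that (13) provides for $\varepsilon/2$. By (9), all but finitely many $I$ have both length at most $\varepsilon/2$ and $|\bar Z_I|\le\delta/2$. If such an $I$ meets $D_\varepsilon$, it lies in $D_{\varepsilon/2}$. Then $|\bar Y_I-a|\ge\delta/2$ by (17), and so

$$w_I\le\sup_k h(k)\exp\{-k(\delta/2)^b\},$$

which is finite by (11). The exceptional intervals contribute only finitely many further weights. This proves (15).

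For large $m$, (14) and (17) give

$$k(m)^{1/b}|\bar Y_{I_m}-a|\le A\,k(m)^{1/b}2^{-m}+k(m)^{1/b}|\bar Z_{I_m}|.$$

The right side is bounded by (12) and (9). Thus the exponent in (3) is bounded along the intervals $I_m$, which proves (16). ∎

## 4. Main theorems

The last condition on the tuning sequences is

$$2^{-m}h(k(m))\to\infty\qquad\text{as }m\to\infty. \tag{18}$$

For instance, $b=4$, $k(m)=8^m$ and $h(k)=k$ satisfy (7), (11), (12) and (18).

**THEOREM 1** (Yamazoe [6]). *Assume* (7), (8), (11), (12) *and* (18). *Let $x_0\in[0,1)$ be a root of $M(x)=a$ such that*

$$(M(x)-a)(x-x_0)>0\ \text{ for }x\ne x_0,\qquad \inf_{|x-x_0|>\varepsilon}|M(x)-a|>0\ \text{ for all }\varepsilon>0, \tag{19}$$

$$\limsup_{x\to x_0}\left|\frac{M(x)-a}{x-x_0}\right|<\infty. \tag{20}$$

*Then, with probability one, $P_n(U)\to1$ for every neighbourhood $U$ of $x_0$ in $[0,1)$.*

PROOF. Conditions (19) and (20) give (13) and (14) with $R=\{x_0\}$. Fix a path satisfying (9) and (10), and fix $\varepsilon>0$. We must show that $P_n(D_\varepsilon)\to0$.

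Let $m_n$ be the largest $m$ for which $I_m$ is full at time $n$, and put $J_n=I_{m_n+1}$. Then $J_n$ is not full at time $n$. Neither is any smaller dyadic interval inside it, since such an interval contains no more levels and has a larger quota. Hence $\alpha_n$ equals $w_{I_{m_n}}$ on all of $J_n$, and Lemma 2 gives

$$P_n(D_\varepsilon)=P_n(J_n)\,\frac{\int_{D_\varepsilon}\alpha_n(x)\,dx}{\int_{J_n}\alpha_n(x)\,dx}\ \le\ \frac{2K}{c}\cdot\frac{P_n(J_n)}{2^{-m_n}h(k(m_n))}. \tag{21}$$

The sequence $m_n$ is non-decreasing. If it tends to infinity, the last denominator tends to infinity by (18), while $P_n(J_n)\le1$. Otherwise $m_n$ is eventually constant. The denominator is then eventually constant, and $J_n$ is eventually a fixed interval $J$ with $\tau_J=\infty$, so that $P_n(J)\to0$ by (10). In both cases the right side of (21) tends to zero. ∎

The case of several roots needs no further argument.

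**THEOREM 2.** *Assume* (7), (8), (11), (12) *and* (18). *Let $R\subset[0,1)$ be a finite set of roots of $M(x)=a$. Suppose that $M-a$ has constant sign on each component of $[0,1)\setminus R$, that*

$$\inf\{|M(x)-a|:\ \operatorname{dist}(x,R)>\varepsilon\}>0\qquad\text{for all }\varepsilon>0, \tag{22}$$

*and that* (20) *holds for at least one $x_0\in R$. Then, with probability one,*

$$P_n\{x:\ \operatorname{dist}(x,R)<\varepsilon\}\to1\qquad\text{for every }\varepsilon>0.$$

PROOF. An interval contained in $D_\varepsilon$ lies in one component of $[0,1)\setminus R$, so (22) gives (13). Condition (20) gives (14). The proof of Theorem 1 used nothing else about $M$, and it shows that $P_n(D_\varepsilon)\to0$. ∎

Theorem 2 of [6] is the case in which (20) is assumed at every root.

*Remark* 1. In [6] the equality $M=a$ at a root is understood rather than listed among the conditions, and the sign condition for several roots is not imposed at the end point $0$. Neither matters, because it is enough that our hypotheses on $M$ hold after its values at finitely many points have been changed. To see this, define $Z_j$ by means of the changed function. For $j\ge2$ the level $X_j$ has a density, so $Z_j$ is unchanged with probability one. The variable $Z_1$ changes by a bounded amount, which at worst enlarges $V$. The orthogonality in Lemma 1 persists, since it requires only the later of two factors to be conditionally centred. The rest of the proof is unaffected.

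*Remark* 2. Both theorems remain true if (7) is weakened to

$$b>2\quad\text{and}\quad\sum_m 2^m/k(m)<\infty.$$

Indeed, the proof of Lemma 2 needs in place of (9) only the convergence of $\sum_I\bar Z_I^{\,2}$ and of $\sum_m k(m)^{2/b}\bar Z_{I_m}^{\,2}$. The expectations of these series are at most $V\sum_m2^m/k(m)$ and $V\sum_m k(m)^{(2-b)/b}$. The second bound is finite because $b>2$ and $k(m)\ge2^m$ for large $m$. Thus $k(m)=4^m$ and $h(k)=k$ may be used for every $b>2$, whereas (7) and (12) together force $b>3$.
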